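# Enhancing Partition Crossover with Exactly Solved Hyperplanes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Articulation Points Partition Crossover (APX) and Dynastic Potential Crossover (DPX) select the offspring they explore by looking only at the recombination graph. Suppose that two parents differ in $h$ variables, and that these variables appear in at most $rh$ subfunctions in total, with $r\ge1$. In the worst case APX explores two solutions, and DPX with a fixed parameter explores $2^{O(h\log r/r)}$ for large $r$. We propose a randomized operator for $k$-bounded functions, with $k$ fixed, that also uses the values of the subfunctions. It explores everything that APX explores. It also constructs a hyperplane of offspring and finds its exact optimum. On every recombination graph, this hyperplane has dimension $\Omega(h/r^{1/3})$ in expected linear time and $\Omega(h/r^{1/5})$ in expected polynomial time. For quadratic functions, expected polynomial time gives dimension $\Omega(h)$, however dense the graph is. For $k\ge3$, the exponent $1/5$ is optimal for exactly solved hyperplanes, under a standard unproved assumption on noisy parity equations.

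**CCS CONCEPTS:** • Mathematics of computing → Combinatorial optimization; • Theory of computation → Random search heuristics.

**KEYWORDS:** Partition Crossover, Gray-box optimization, optimal recombination, Walsh polynomials

## 1 INTRODUCTION

A $k$-bounded pseudo-Boolean function of $N$ bits is a sum of $M$ subfunctions, each of which reads at most $k$ bits. Gray-Box algorithms can inspect these subfunctions [17]. This allows a recombination operator to solve the problem exactly over a large set of offspring without listing them.

Partition Crossover (PX) [15] chooses the better parent in each connected component of the recombination graph. Chicano, Ochoa, Whitley and Tinós [7] enlarged the explored set by flipping one articulation point per component. Their Theorem 3.2 gives the value of the offspring and the number of solutions explored by this operator, APX. The same authors later introduced DPX [8], which runs dynamic programming on a clique tree. When the cliques are small, DPX explores all $2^h$ offspring of two parents at distance $h$. Otherwise it forces groups of variables to come from the same parent.

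Results in graph theory provide a guarantee for arbitrary graphs. Edwards and Farr [10] find an induced series-parallel subgraph with $3h/(d+1)$ vertices in any graph of average degree $d\ge4$, and they improve the constant for planar subgraphs in [11]. Fixing the variables outside a series-parallel subgraph leaves a hyperplane that dynamic programming solves exactly. With $r$ subfunctions per differing variable, its dimension is $\Omega(h/r)$. Section 4.1 shows that neither this method nor DPX can guarantee more than $O(h\log r/r)$.

This paper goes past that limit with *Hyperplane Partition Crossover* (HPX). It chooses the values of the fixed variables so that they exert a strong pull on the free ones. The free variables may still interact through a graph of large treewidth, but the interactions are too weak to change the optimum. Table 1 summarizes the results.

**Table 1: Worst-case binary logarithm of the number of explored solutions, for fixed $k$ and large $r$. The HPX entries are dimensions of an exactly solved hyperplane.**

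| Operator | Time | Guarantee |
|---|---|---|
| PX, APX | linear | $1$ |
| DPX, fixed parameter | polynomial | $O(h\log r/r)$ |
| HPX | expected linear | $\Omega(h/r^{1/3})$ |
| HPX | expected polynomial | $\Omega(h/r^{1/5})$ |
| HPX, $k=2$ | expected polynomial | $\Omega(h)$ |

Unlike the set explored by APX, our hyperplane depends on the values of the subfunctions, and it need not contain a parent. We always compute the exact optimum of the hyperplane itself. This separates our problem from domination analysis. Alon, Gutin and Krivelevich [2] find a solution that is at least as good as a constant fraction of all solutions, but this property does not provide the optimum of any large hyperplane.

Section 2 recalls the definitions and tools we need. Section 3 develops the operator and proves the main theorem. Section 4 compares it with earlier operators and proves its conditional optimality. Section 5 concludes.

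## 2 BACKGROUND

We maximize $f=\sum_{l=1}^M f_l$, where each $f_l$ depends on at most $k$ variables. Constants, including those in asymptotic notation, depend only on $k$. Evaluating a subfunction, tossing a biased coin and performing an elementary operation on real numbers each take unit time.

### 2.1 Recombination Graph and APX

Let $V$ be the set of $h\ge1$ variables in which the parents $x$ and $y$ differ. The *recombination graph* $G$ joins two variables of $V$ when they share a subfunction. If $M'$ subfunctions depend on some variable of $V$, we define
$$r=\max(1,M'/h).$$
In particular, $r$ is at most the largest number of subfunctions containing one variable, provided that number is positive.

Let $CC(G)$ be the set of connected components of $G$, and let $g_C$ be the sum of the subfunctions that depend on a variable of the component $C$. On the offspring of $x$ and $y$, the function $f$ equals $\sum_C g_C$ plus a constant. By Theorem 3.2 of [7], APX maximizes each $g_C$ over
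$$E_C=2\Big(1-e_C+\sum_{a\in AP(C)}(2^{d_a}-1)\Big)$$
combinations. Here $AP(C)$ is the set of articulation points of $C$, $d_a$ is the number of components of $C-a$, and $e_C$ is the number of edges between articulation points. In total, APX explores $E(x,y)=\prod_C E_C$ solutions. We only use the fact that $E_C$ counts the combinations explored in $C$.

### 2.2 Walsh Polynomials and Hyperplanes

We encode an offspring by $s\in\{-1,1\}^V$, where $s_v=1$ means that $v$ is inherited from $x$. Its objective value is a polynomial of degree at most $k$,
$$\varphi(s)=\sum_S w_S\,s^S,\qquad s^S=\prod_{v\in S}s_v .$$
The sets $S$ with $w_S\neq0$ are its *terms*. They can be computed in $O(N+M)$ time by expanding each subfunction and merging equal terms with radix sort.

We write $s\oplus T$ for $s$ with the variables of $T$ flipped. The *hyperplane* through $s$ with free set $U$ is
$$H(s,U)=\{s\oplus T:T\subseteq U\},$$
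and its *dimension* is $|U|$.

### 2.3 Two Known Tools

The first tool follows from hypercontractivity and the Paley–Zygmund inequality [13, Chapters 9 and 10].

**Theorem 2.1.** *There is $c_0>0$, depending only on $k$, with the following property. If $P$ is a polynomial of degree at most $k$ in independent $\pm1$ variables whose means lie in $[-1/2,1/2]$, then*
$$\Pr\Big[|P|\ge\tfrac12\sqrt{\mathbb E P^2}\Big]\ge c_0.$$

The second is the restricted invertibility theorem of Bourgain and Tzafriri [5], in the form proved by Spielman and Srivastava [14].

**Theorem 2.2.** *Let $Q$ be a positive semidefinite $n\times n$ matrix with unit diagonal and spectral norm $\|Q\|$, and let $0<\delta<1$. In polynomial time one can find a principal submatrix of order at least $\lfloor\delta^2n/\|Q\|\rfloor$ whose eigenvalues are all at least $(1-\delta)^2$.*

We also use an elementary consequence of Markov's inequality:
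$$0\le Z\le a\ \text{ and }\ \mathbb EZ\ge\delta a\quad\Longrightarrow\quad\Pr[Z\ge\delta a/2]\ge\delta/2.\tag{1}$$

## 3 HYPERPLANE ANALYSIS

Consider $\varphi(s)=-\sum_{u<v}s_us_v$ on six variables. The recombination graph is complete, so APX explores only the two parents, both of value $-15$. Fixing $s_4=s_5=s_6=1$ leaves
$$-3-3(s_1+s_2+s_3)-(s_1s_2+s_1s_3+s_2s_3).$$
Each free variable has a linear coefficient of size 3 and interactions of total size 2. Therefore $s_1=s_2=s_3=-1$, of value 3, is the best of the eight remaining solutions.

The linear coefficients are large here because the fixed variables all pull in the same direction. Section 3.1 produces this effect for arbitrary functions. Section 3.2 handles the pairwise interactions by a spectral argument, so that the linear coefficients need only exceed the interactions of higher order.

### 3.1 Finding Dominant Variables

Let $A$ be a set of variables, let $b$ assign values to the others, and let $j\in\{1,2\}$. For $v\in A$ define
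$$\theta_v=\sum_{S\cap A=\{v\}}w_S\,b^{S\setminus\{v\}},\qquad \rho_v=\sum_{S\ni v,\ |S\cap A|>j}|w_S|.$$
Thus $\theta_v$ is the linear coefficient of $s_v$ after substituting $b$, and $\rho_v$ bounds the interactions of order greater than $j$ that involve $v$. We call $v$ *dominant* if $|\theta_v|\ge9\rho_v$.

Suppose that each variable lies in at most $R\ge1$ terms. For $u\ne v$, let $n_{vu}$ be the number of terms containing both variables, so that $\sum_u n_{vu}\le kR$. In Algorithm 1, the variables of $A$ vote on the values of their neighbors. The random split and the interpolation in $t$ are adapted from Barak et al. [3] and Dinur et al. [9], who use them to make one polynomial large. Here we need a constant fraction of the $\theta_v$ to be large simultaneously, each on its own scale.

**Algorithm 1: Sampling $A$ and $b$** (parameters $p\le1/2$ and $\Delta>0$)

1. Put each variable independently in $A$, $X$ or $Y$, with probabilities $p$, $(1-p)/2$ and $(1-p)/2$.
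2. Choose $b$ uniformly on $X$. For $v\in A$ and $u\in Y$, let $\gamma_{vu}=\sum_{S\setminus X=\{v,u\}}w_S\,b^{S\cap X}$.
3. Choose independent uniform signs $\varepsilon_v$ for $v\in A$. For $u\in Y$, let $m_u$ be the point of $[-1/2,1/2]$ nearest to
$$\xi_u=\frac1{4\sqrt\Delta}\sum_{v\in A}\varepsilon_v\operatorname{sgn}(\gamma_{vu})\sqrt{n_{vu}}.$$
4. Choose $t$ uniformly in $\{0,1/k,\dots,1\}$. For $u\in Y$, choose $b_u\in\{-1,1\}$ independently with mean $tm_u$.

Only pairs of variables that share a term need to be processed. The running time is therefore linear in the number of variables and terms.

**Lemma 3.1.** *For $j\in\{1,2\}$ there are parameters $p=\Theta(R^{-1/(2j+1)})$ and $\Delta$ such that, for every variable $v$,*
$$\Pr[v\text{ is dominant}\mid v\in A]=\Omega(1).$$

*Proof.* Put $\Delta=BkpR$, where $B$ is a constant chosen below. Fix $v$ and condition on $v\in A$ throughout. Call $u$ *light* if $1\le n_{vu}\le\Delta$ and *heavy* if $n_{vu}>\Delta$. Define
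$$a_u=\sum_{S\supseteq\{v,u\}}|w_S|,\qquad a=\sum_{u\text{ light}}a_u.$$
We first prove that, for all sufficiently large $B$,
$$\Pr\big[|\theta_v|\ge c_2\,a/\sqrt\Delta\,\big]\ge c_2,\tag{2}$$
where $c_2\in(0,1]$ does not depend on $B$. We may assume that $a>0$.

Let $u$ be light. For each term $S\supseteq\{v,u\}$, the event that $u\in Y$ and $S\setminus X=\{v,u\}$ has probability at least $4^{-k}$. Let $a'_u$ be the sum of $|w_S|$ over the terms for which this event occurs. By (1), we have $a'_u\ge4^{-k}a_u/2$ with probability at least $4^{-k}/2$.

Given such a partition of the variables, $\gamma_{vu}$ is a polynomial in uniform signs with at most $n_{vu}$ monomials. The Cauchy–Schwarz inequality gives $\mathbb E\gamma_{vu}^2\ge(a'_u)^2/n_{vu}$. By Theorem 2.1, there is $c_1>0$ depending only on $k$ such that
$$\Pr\big[u\in Y\text{ and }|\gamma_{vu}|\sqrt{n_{vu}}\ge c_1a_u\big]\ge c_1.\tag{3}$$

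Let $\xi'_u$ be $\xi_u$ without the summand of $v$. Averaging over the signs and then over $A$, Chebyshev's inequality gives
$$\Pr[u\in Y\text{ and }|\xi'_u|>1/4]\le pkR/\Delta=1/B.$$
Call a light variable $u$ *useful* if the event in (3) occurs and $|\xi'_u|\le1/4$. For $B\ge2/c_1$, this has probability at least $c_1/2$. By (1), with probability at least $c_1/4$,
$$\sum_{u\text{ useful}}a_u\ge c_1a/4.\tag{4}$$
This event does not depend on $\varepsilon_v$.

Let $L=\sum_{u\in Y}\gamma_{vu}m_u$. Write $L^+$ and $L^-$ for its values when $\varepsilon_v=1$ and $\varepsilon_v=-1$, all other choices being fixed. Since $m_u$ is a nondecreasing function of $\xi_u$, every $u\in Y$ makes a nonnegative contribution to $L^+-L^-$. If $u$ is useful, then $|\xi_u|\le1/2$ for both signs, so $m_u=\xi_u$ and the contribution is
$$\frac{|\gamma_{vu}|\sqrt{n_{vu}}}{2\sqrt\Delta}\ge\frac{c_1a_u}{2\sqrt\Delta}.$$
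One of $|L^+|$ and $|L^-|$ is at least $(L^+-L^-)/2$. Together with (4), this gives $|L|\ge c_1^2a/(16\sqrt\Delta)$ with probability at least $c_1/8$.

Now fix the outcome of Steps 1 to 3. The conditional mean
$$\mathbb E[\theta_v\mid t]=\sum_{S\cap A=\{v\}}w_S\,b^{S\cap X}\prod_{u\in S\cap Y}tm_u$$
is a polynomial in $t$ of degree less than $k$, and its linear coefficient is $L$. By Lagrange interpolation, its absolute value is $\Omega(|L|)$ at one of the $k+1$ possible values of $t$. For that value of $t$, Theorem 2.1 applied to the bits of $Y$ gives $|\theta_v|=\Omega(|L|)$ with probability at least $c_0$. This proves (2).

It remains to bound $\rho_v$. There are at most $kR/\Delta=1/(Bp)$ heavy variables, so $A$ contains one with probability at most $1/B$. If it contains none, then $\rho_v\le\rho'$, where $\rho'$ is the sum of $|w_S|$ over the terms that contain $v$ and at least $j$ light variables of $A$. We have $\mathbb E\rho'\le k^2p^ja$. Hence $\rho'\le Bk^2p^ja$ except with probability at most $1/B$.

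Take $B=\max(2/c_1,4/c_2)$. With probability at least $c_2/2$, we have both
$$|\theta_v|\ge\frac{c_2a}{\sqrt{BkpR}}\qquad\text{and}\qquad\rho_v\le Bk^2p^ja.$$
These inequalities imply that $v$ is dominant when
$$p=\left(\frac{c_2^2}{81B^3k^5R}\right)^{1/(2j+1)},$$
and this value is less than $1/2$. □

### 3.2 Evaluating Pairwise Interactions

The next lemma says that a quadratic form can be large only if it can also be used to create large linear coefficients. It is related to the Grothendieck–Pietsch factorizations used by Tropp [16]. The proof is a local search over vectors of low dimension, in the spirit of Burer and Monteiro [6].

**Lemma 3.2.** *Let $J$ be a real symmetric $n\times n$ matrix, and let $\sigma_v$ be the Euclidean norm of row $v$. In polynomial time one can find vectors $m_u\in\mathbb R^4$ with $\|m_u\|\le1$, and a set $W$ of at least $n/2$ indices, such that*
$$|\alpha^{\mathsf T}J\alpha|\le9\sum_v\lambda_v\alpha_v^2\quad\text{for every }\alpha\text{ supported on }W.\tag{5}$$
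*Here $\lambda_v=(\sigma_v^2+\|(Jm)_v\|^2)^{1/2}$ and $(Jm)_v=\sum_uJ_{vu}m_u$.*

*Proof.* Zero rows contribute nothing to (5), and we omit them from all sums over $v$. Define
$$\Psi(m)=\sum_v\psi\big((Jm)_v/\sigma_v\big)-32\sum_u\|m_u\|^2,\qquad\psi(F)=\ln(1+\|F\|^2).$$
Let $W=\{u:\|m_u\|\le1/2\}$, updated as $m$ changes. Let $\eta$ be a sufficiently small constant multiple of $1/n$. Start from $m=0$ and apply the following moves as long as one is available.

- If $\sum_u\|m_u\|^2>n/8$, replace $m$ by $m/2$.
- If a unit vector $\alpha$ supported on $W$ satisfies $\sum_v(J\alpha)_v^2/\lambda_v^2>66$, consider the eight updates $m_u\leftarrow m_u\pm\eta\alpha_u\mathbf e_i$, where $\mathbf e_1,\dots,\mathbf e_4$ is the standard basis. Apply the one with the largest $\Psi$.

Finding such an $\alpha$ amounts to testing a matrix for positive semidefiniteness. Both moves preserve $\|m_u\|\le1$.

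The first move decreases each logarithm by at most $\ln4$ and decreases the penalty by more than $3n$. It therefore increases $\Psi$ by at least $n$.

For the second move, the third derivatives of $\psi$ are bounded, and its Laplacian in $\mathbb R^4$ is
$$\frac8{1+\|F\|^2}-\frac{4\|F\|^2}{(1+\|F\|^2)^2}\ge\frac4{1+\|F\|^2}.$$
Also, $|(J\alpha)_v|\le\sigma_v$. The first-order terms cancel when we average over the eight updates. By Taylor's theorem, the average increase of $\Psi$ is at least
$$\frac{\eta^2}2\sum_v\frac{(J\alpha)_v^2}{\lambda_v^2}-32\eta^2-O(n\eta^3)\ge\frac{\eta^2}2.$$
Initially $\Psi=0$. Since $\|(Jm)_v\|\le\sqrt n\,\sigma_v$, we always have $\Psi\le n\ln(1+n)$. The search thus stops after polynomially many moves.

At the end the first move is unavailable, so $|W|\ge n/2$. The second is also unavailable, so the matrix $(J_{vu}/\lambda_v)$, indexed by the nonzero rows in $W$, has norm at most $\sqrt{66}<9$. It is similar to the symmetric matrix $(J_{vu}/\sqrt{\lambda_v\lambda_u})$, whose eigenvalues therefore lie in $[-9,9]$. This is (5). □

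**Lemma 3.3.** *Let $q(s)=\sum_{v\in A}\theta_vs_v+\frac12s^{\mathsf T}Js$, where $J$ is symmetric with zero diagonal, and let $D\subseteq A$. A randomized polynomial-time algorithm finds $s\in\{-1,1\}^A$ and $U\subseteq D$ such that $\mathbb E|U|=\Omega(|D|)$ and, in every run,*
$$q(s)-q(s\oplus T)\ge\frac29\sum_{v\in T}|\theta_v|\quad\text{for all }T\subseteq U.\tag{6}$$

*Proof.* Apply Lemma 3.2 to the submatrix of $J$ indexed by $D$, and put $m_u=0$ for $u\in A\setminus D$. Choose a coordinate $i\in\{1,2,3,4\}$ and a sign $\varepsilon$ uniformly. Then choose the bits $s_u$ independently with means $\varepsilon m_{u,i}/2$. Let $F_v=\theta_v+(Js)_v$.

Fix $v\in W$. With probability at least $1/8$, we have both $|(Jm)_{v,i}|\ge\|(Jm)_v\|/2$ and $\varepsilon\theta_v(Jm)_{v,i}\ge0$. Conditional on such $i$ and $\varepsilon$,
$$\mathbb EF_v^2\ge\Big(|\theta_v|+\tfrac14\|(Jm)_v\|\Big)^2+\tfrac34\sigma_v^2\ge\theta_v^2+\frac{\lambda_v^2}{16}\ge\frac{(|\theta_v|+\lambda_v)^2}{17}.$$
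By Theorem 2.1, $|F_v|\ge(|\theta_v|+\lambda_v)/9$ with conditional probability at least $c_0$. Because $J_{vv}=0$, the bit $s_v$ is conditionally independent of $F_v$, and it takes each sign with probability at least $1/4$. Consequently, the set
$$W'=\{v\in W:s_vF_v\ge(|\theta_v|+\lambda_v)/9\}$$
has expected size at least $c_0|D|/64$. If $W'$ is empty, return $U=\emptyset$.

Otherwise, let $K$ be the matrix on $W'$ with entries $J_{vu}/\sqrt{\lambda_v\lambda_u}$, interpreted as zero when $J_{vu}=0$. By (5), the matrix $Q=I-K/9$ is positive semidefinite with norm at most 2, and it has unit diagonal. Apply Theorem 2.2 with $\delta=1/162$, taking a single index if the floor is zero. We obtain $U\subseteq W'$ with $|U|\ge\delta^2|W'|/4$, on which the eigenvalues of $K$ are at most $18\delta=1/9$.

For $T\subseteq U$, let $\alpha$ agree with $s$ on $T$ and vanish elsewhere. Then $s\oplus T=s-2\alpha$, and
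$$q(s)-q(s\oplus T)=2\sum_{v\in T}s_vF_v-2\alpha^{\mathsf T}J\alpha\ge\frac29\sum_{v\in T}(|\theta_v|+\lambda_v)-\frac29\sum_{v\in T}\lambda_v.$$
This proves (6). □

### 3.3 Computing the Offspring

HPX first computes the APX offspring $z^{APX}$. It then constructs a hyperplane $H$ and a best solution $z^H$ of $H$. In each connected component, it keeps the better of these two solutions.

**Theorem 3.4.** *Fix $k$. For every $k$-bounded function and every pair of parents $x,y$ at distance $h\ge1$, HPX returns a hyperplane $H$ of offspring with free set $U$, an exact optimum $z^H$ of $H$, and an offspring $z$ satisfying*
$$g_C(z)=\max\big(g_C(z^{APX}),\,g_C(z^H)\big)\quad\text{for all }C\in CC(G).\tag{7}$$
*The offspring $z$ is a best solution in a set that contains $H$ and every solution explored by APX. The size of this set satisfies*
$$E^*(x,y)\ge\prod_{C\in CC(G)}\max\big(E_C,2^{|U\cap C|}\big)\ge\max\big(E(x,y),2^{|U|}\big).\tag{8}$$
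*For a constant $c>0$ depending only on $k$, the operator can guarantee:*

*(a) $|U|\ge ch/r^{1/3}$, in expected time $O(N+M)$ in addition to the call to APX;*

*(b) $|U|\ge ch/r^{1/5}$, in expected polynomial time;*

*(c) $|U|\ge ch$ if $k=2$, in expected polynomial time.*

*These conclusions hold in every run. Only the time bounds are expectations.*

*Proof.* We first construct $H$ in cases (a) and (b). At most $h/2$ variables of $V$ occur in more than $2kr$ subfunctions. Fix them to their values in $z^{APX}$. The resulting polynomial has $n\ge h/2$ variables, each in at most $R=2^kkr$ terms. Run Algorithm 1 with the parameters of Lemma 3.1, using $j=1$ for (a) and $j=2$ for (b). Let $D$ be the set of dominant variables, so that $\mathbb E|D|=\Omega(pn)$. Set $s=b$ on $X\cup Y$.

For (a), take $U=D$ and choose $s$ on $A$ so that $s_v\theta_v=|\theta_v|$. Flipping $T\subseteq U$ decreases the linear part by $2\sum_{v\in T}|\theta_v|$. It changes the other terms by at most $2\sum_{v\in T}\rho_v$. Hence $s$ is optimal in $H(s,U)$.

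For (b), let $q$ be the part of degrees one and two that remains after substituting $b$. Apply Lemma 3.3 to $q$ and $D$ to obtain $U$ and the values of $s$ on $A$. For every $T\subseteq U$,
$$\varphi(s)-\varphi(s\oplus T)\ge\frac29\sum_{v\in T}|\theta_v|-2\sum_{v\in T}\rho_v\ge0.$$
Again $s$ is optimal in $H(s,U)$.

In both cases, $\mathbb E|U|\ge c_3pn$ for a constant $c_3>0$. If $pn\ge1$, then $\mathbb E|U|^2\le\mathbb E|A|^2\le2(pn)^2$, and the Paley–Zygmund inequality gives
$$\Pr[|U|\ge c_3pn/2]\ge c_3^2/8.$$
We repeat the construction until this event occurs, which takes a constant expected number of trials. If $pn<1$, we instead take any hyperplane of dimension one and compare its two solutions. Since $p=\Theta(r^{-1/(2j+1)})$, this proves the bounds in (a) and (b).

For (c), apply Lemma 3.3 directly to the nonconstant part of $\varphi$, with $A=D=V$. By (6), $s$ is optimal in $H(s,U)$. By (1), a constant expected number of trials gives $|U|=\Omega(h)$.

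Finally, let $H=H(s,U)$ and let $z^H$ be the solution encoded by $s$. The hyperplane is the product of its projections $H_C$ on the components, and $|H_C|=2^{|U\cap C|}$. Since $f$ is separable over the components, $z^H$ maximizes each $g_C$ on $H_C$. Let $\mathcal S_C$ be the set of combinations that APX explores in $C$. The choice (7) maximizes $g_C$ on $\mathcal S_C\cup H_C$. Thus $z$ is optimal in $\prod_C(\mathcal S_C\cup H_C)$, and (8) follows. □

In the polynomial-time versions, the DPX offspring can be included in the maximum (7), so that HPX is never worse than DPX either. For small $k$, the theorem also gives a bound that does not involve $r$.

**Corollary 3.5.** *On every recombination graph, including the complete graph, HPX can solve exactly in expected polynomial time a hyperplane of dimension $\Omega(h)$ if $k=2$, and of dimension $\Omega(h^{(6-k)/5})$ if $3\le k\le5$.*

*Proof.* Use the nonconstant terms of $\varphi$ as subfunctions. There are at most $h^k$ of them, so $r\le h^{k-1}$. Apply parts (b) and (c) of Theorem 3.4. □

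## 4 COMPARISON AND LIMITS

### 4.1 Comparison with Earlier Operators

Consider an operator that fixes some variables, divides the others into $\ell$ groups, and explores the $2^\ell$ ways of choosing one parent per group. Define its *width* as the treewidth of the graph obtained by deleting the fixed variables and merging each group into one vertex.

The series-parallel method of Section 1 has width at most 2. DPX with parameter $\beta$ leaves at most $\beta+1$ groups in the separator of each clique and at most $\beta+1$ in its residue [8, Section 3.3]. It only merges variables that share a clique. Its clique tree is therefore a tree decomposition of the merged graph, and its width is at most $2\beta+1$.

**Proposition 4.1.** *For all integers $r,h\ge3$, there is a graph with $h$ vertices and at most $(r+1)h$ edges on which PX and APX explore two solutions, and on which every operator of width at most $\tau$ has $\ell=O(h\log r/r+\tau+1)$.*

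*Proof.* Add $rh$ independent, uniformly random edges to a cycle on all $h$ vertices, discarding repetitions. The graph is connected and has no articulation points, which proves the first claim.

Let $a=\lceil3h\ln r/r\rceil$. Two given disjoint sets of size $a$ have no edge between them with probability at most $\exp(-2ra^2/h)\le r^{-6a}$. There are at most $(eh/a)^{2a}\le r^{2a}$ such pairs. We can therefore choose the graph so that every such pair is joined by an edge.

A graph with $\ell$ vertices and treewidth at most $\tau$ has a separator of at most $\tau+1$ vertices that leaves two mutually nonadjacent parts, each of size at most $2\ell/3$. Each part thus contains at least $\ell/3-\tau-1$ groups. This number must be less than $a$, so $\ell<3(a+\tau+1)$. □

For any quadratic function on these same graphs, HPX solves a hyperplane of dimension $\Omega(h)$, with a constant independent of $r$.

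### 4.2 Optimality of the Exponent

Fix a positive integer $r$. Choose $M=rh$ independent, uniformly random triples $S_1,\dots,S_M$ of $h$ variables, and let
$$\varphi(s)=\sum_{i=1}^M b_is^{S_i}.$$
In the *null* model, the $b_i$ are independent uniform signs. In the *planted* model, a string $s^*$ is drawn uniformly, and each $b_i$ independently equals $(s^*)^{S_i}$ with probability $3/4$ and its negative otherwise.

The *sparse parity assumption* states that, for every fixed $r$, no randomized polynomial-time test accepts the planted model with probability at least $1/2$ and the null model with probability $o(1)$ as $h\to\infty$. It is an unproved assumption of the kind introduced by Feige [12] and Alekhnovich [1].

**Theorem 4.2.** *Under the sparse parity assumption, for every fixed $r$ there is no randomized polynomial-time algorithm that, given any 3-bounded function with $h$ variables and $rh$ subfunctions, returns with probability at least $2/3$ a hyperplane of dimension at least $6h/r^{1/5}$ together with its optimum.*

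*Proof.* Suppose that such an algorithm exists. Then $r\ge6^5$. Put $u=\lceil6h/r^{1/5}\rceil$ and $p=u/h$. For a string $s$ and a set $U$ of size $u$, define
$$\Gamma(s,U)=\sum_{i:\,S_i\cap U\ne\emptyset}b_is^{S_i}.$$
On a hyperplane with free set $U$, the functions $\Gamma(\cdot,U)$ and $\varphi$ differ by a constant.

In either model, conditioning on $s^*$ in the planted one, $\Gamma(s,U)$ is a sum of $M$ independent variables with values in $\{-1,0,1\}$ and variance at most $3p$. Bernstein's inequality gives
$$\Pr\big[|\Gamma-\mathbb E\Gamma|\ge p^3M/20\big]\le2\exp(-p^5rh/2800)\le2e^{-2h}.$$
There are at most $4^h$ pairs $(s,U)$. With probability $1-o(1)$, the deviation is less than $p^3M/20$ for all of them. Assume that this holds.

In the null model $\mathbb E\Gamma=0$, so $\Gamma(s,U)<p^3M/20$ for every pair.

In the planted model, take any hyperplane with free set $U$ of size $u$. Let $s'$ be its solution that agrees with $s^*$ on $U$, and put $\mu=h^{-1}\sum_{v\notin U}s'_vs^*_v$. Then
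$$\mathbb E\Gamma(s',U)=\frac M2\big((\mu+p)^3-\mu^3+O(1/h)\big)\ge\frac{p^3M}8-O(r),$$
because $(\mu+p)^3-\mu^3=p^3/4+3p(\mu+p/2)^2$. Since $1/8-1/20>1/16$, the optimum of every such hyperplane has $\Gamma>p^3M/16$ when $h$ is large.

Our test runs the algorithm and rejects if the returned dimension is less than $u$. Otherwise it keeps exactly $u$ free variables and fixes the rest to their values in the returned solution $s$. This preserves the optimality of $s$. The test accepts if $\Gamma(s,U)>p^3M/16$. It accepts the planted model with probability at least $2/3-o(1)$ and the null model with probability $o(1)$, contrary to the assumption. □

These functions are recombination instances for complementary parents. An algorithm with expected polynomial time can be truncated so that it succeeds with probability at least $2/3$. Under the assumption, the dimension in Theorem 3.4(b) is therefore optimal up to a factor depending only on $k$, for every $k\ge3$ and every fixed integer $r$.

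## 5 CONCLUSIONS

HPX adds a large, exactly solved hyperplane to the set explored by APX. For fixed $k$, it reduces the loss in dimension from almost $r$ for the earlier operators to $O(r^{1/3})$ in expected linear time and $O(r^{1/5})$ in expected polynomial time. For quadratic functions, the loss in expected polynomial time is a constant. For $k\ge3$, the exponent $1/5$ is optimal under the sparse parity assumption.

These are worst-case guarantees on dimension. The offspring is never worse than that of APX, but we prove no strict gain in fitness and report no experiments. The constants are small, so the bounds obtained from [10] remain better for small $r$. It remains open whether the exponent $1/5$ can be reached in linear time, and whether Theorem 4.2 follows from a worst-case complexity assumption.
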